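# Tight Approximation with Neural Networks: A Classification of the Gate Functions below the Sigmoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We order gate functions by the power of their circuits at error $2^{-s}$, where a simulation may raise the size $s$ polynomially and the depth by a constant factor. DasGupta and Schnitger showed that many gate functions are equivalent in this order to the standard sigmoid $\sigma(x)=1/(1+e^{-x})$, and that polynomials and linear splines are weaker. We determine the entire order below $\sigma$.

To a class of gate functions we attach two growth rates, its global degree and its local degree. Both are defined by univariate polynomial approximation, without reference to circuits. Below $\sigma$, one class simulates another if and only if it dominates in both degrees. No differentiability is assumed.

We also determine which pairs of growth rates occur. It follows that exactly four equivalence classes have bounded local degree, whereas continuum many lie between quadratic splines and the sigmoid.

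## 1 Introduction.

We ask when a feedforward network can be rebuilt from a different kind of gate with little loss in accuracy and efficiency. We begin with the model, which is taken from (DasGupta and Schnitger, 1992).

A *gate function* is a real function whose domain is a subset of $\mathbb R$. For a class $\Gamma$ of gate functions, a $\Gamma$-*circuit* is an acyclic network with inputs in $[-1,1]$. Each gate applies a member of $\Gamma$ to an affine combination of inputs and earlier gates, and the output is one more affine combination. The *size* is the number of gates, and the *depth* is the largest number of gates on a path.

The circuit has *Lipschitz-bound* $B$ if every gate function is $B$-Lipschitz on the arguments it receives, and if all weights, thresholds, gate arguments and gate values are at most $B$ in absolute value. Errors are measured in the maximum norm.

**Definition 1.1** *$\Gamma_1$ simulates $\Gamma_2$ if there is a constant $k$ with the following property. For all $s\ge2$, each $\Gamma_2$-circuit of size at most $s$, depth $d$ and Lipschitz-bound $2^s$ is approximated within $2^{-s}$ by a $\Gamma_1$-circuit of size at most $s^k$, depth at most $k(d+1)$ and Lipschitz-bound $2^{s^k}$. Two classes are equivalent if each simulates the other.*

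This wording differs from the original in two respects: gate arguments and values are explicitly bounded, and the error is measured against the simulated circuit. Both conventions reflect the way the original simulations are proved.

The closest earlier work is that of DasGupta and Schnitger (1992, 1993). Their Theorem 1.1 makes $\sigma$ equivalent to non-polynomial rational functions and roots, the logarithm and the exponential. It rests on a sufficient condition for simulating splines (their Theorem 3.1): one gate has a "suitable" power series, and circuits can approximate a "fast converging" function. They separate $\sigma$ from polynomials, linear splines and the sine by counting degrees and knots.

Later comparisons concern particular families of gates. Non-affine linear splines are mutually equivalent (Yarotsky, 2017). Rational gates have been compared with $x_+=\max(x,0)$ and with the usual smooth gates, at a depth that grows with the accuracy (Telgarsky, 2017; Boullé *et al.*, 2020; Tang and Townsend, 2026). Broad classes of gates can replace $x_+$ if depth may grow (Holstermann, 2023) or weights are unrestricted (Zhang *et al.*, 2024). The exact criterion of Leshno *et al.* (1993) concerns density and says nothing about efficiency.

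We answer two questions about the classes that $\sigma$ simulates.

- Given any two of them, when does the first simulate the second?
- Which equivalence classes exist?

Sections 1.1 and 1.2 state the answers. Section 2 collects tools and proves the lower bounds. Section 3 contains three circuit constructions, and sections 4 and 5 prove the two theorems.

### 1.1 Two invariants.

Let $E_n(f;J)$ be the distance of $f$ from the polynomials of degree at most $n$ on the interval $J$. A $(k,n,\varepsilon)$-*cut* of $f$ is a division of its domain into at most $k$ intervals $J$ with $E_n(f;J)\le\varepsilon$. We write $\log$ for $\log_2$.

**Definition 1.2**

**(a)** *A $p$-window of $\Gamma$ is a function $f(x)=\gamma(\alpha+(\beta-\alpha)x)$ on $[0,1]$. Here $\gamma\in\Gamma$ and $|\alpha|,|\beta|\le2^p$, and between $\alpha$ and $\beta$ the function $\gamma$ is defined, bounded by $2^p$ and $2^p$-Lipschitz.*

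**(b)** *$\Gamma$ is tame if there is an integer $c\ge1$ such that, for large $p$, every $p$-window has a $(p^c,p^c,2^{-p})$-cut.*

**(c)** *The global degree $G_\Gamma(p)$ is the least $n\ge1$ such that every $p$-window has a $(1,n,2^{-p})$-cut. The local degree $L_\Gamma(p)$ is the least $n\ge1$ such that every $p$-window has a $(p^{\log p},n,2^{-p})$-cut.*

Write $u\preceq v$ if there are positive integers $a,b$ with $u(p)\le v(p^a)^b$ for all large $p$. Write $u\approx v$ if $u\preceq v\preceq u$. We abbreviate $G_{\Gamma_i},L_{\Gamma_i}$ to $G_i,L_i$.

**Theorem 1.1**

**(a)** *$\sigma$ simulates $\Gamma$ if and only if $\Gamma$ is tame.*

**(b)** *Let $\Gamma_1$ be tame. Then $\Gamma_1$ simulates $\Gamma_2$ if and only if*
$$\Gamma_2\text{ is tame},\qquad G_2\preceq G_1,\qquad L_2\preceq L_1 .$$

**(c)** *Let $\Gamma_1$ be any class, tame or not, whose circuits approximate $x^2,\dots,x^p$ within $2^{-p}$ in constant depth, size $p^{O(1)}$ and Lipschitz-bound $2^{p^{O(1)}}$. Then $\Gamma_1$ simulates a tame class $\Gamma_2$ if and only if $G_2\preceq G_1$.*

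Part (a) is essentially contained in the work of DasGupta and Schnitger. Part (b) is our main result. It turns each column of the following table into an exact description of an equivalence class of tame gates. The last column is the class of their Theorem 1.1.

| gate | $x$ | $x^2$ | $x_+$ | $x_+^2$ | $\cosh$ | $\sigma$ |
|---|---|---|---|---|---|---|
| $G\approx$ | $1$ | $2$ | $2^p$ | $2^p$ | $p$ | $2^p$ |
| $L\approx$ | $1$ | $2$ | $1$ | $2$ | $p$ | $p$ |

Thus $\cosh$, unlike $\exp$, is strictly weaker than $\sigma$, although $\{\cosh,x_+\}$ is equivalent to $\sigma$.

By their Proposition 2.1, part (c) applies to every class containing a suitable function. It replaces their hypothesis about fast converging functions by a necessary and sufficient condition on the gates themselves, and it does so for every tame target.

### 1.2 The range of the invariants.

The two degrees are not independent. At every scale, either they agree or one of them is as large as it can be.

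**Definition 1.3** *A pair $(g,\ell)$ of nondecreasing positive integer functions is admissible if $\ell(p)\le p$ and $\ell(p)\le g(p)\le2^p$, and if there is an integer $a\ge1$ such that each large $p$ satisfies at least one of*
$$\text{(I) }\ g(p)\le\ell(p^a)^a,\qquad\text{(II) }\ 2^p\le g(p^a)^a,\qquad\text{(III) }\ p\le\ell(p^a)^a .$$

**Theorem 1.2** *Up to $\approx$, the pairs $(G_\Gamma,L_\Gamma)$ of tame classes are exactly the admissible pairs. Hence the order of equivalence classes below $\sigma$ is isomorphic to the componentwise order $\preceq$ on admissible pairs modulo $\approx$.*

**Corollary 1.1**

**(a)** *A tame class of bounded local degree is equivalent to exactly one of $x$, $x^2$, $x_+$ and $x_+^2$.*

**(b)** *There are chains of continuum many inequivalent classes between $x^2$ and $\cosh$, between $x_+^2$ and $\sigma$, and between $\cosh$ and $\sigma$.*

## 2 Polynomials and Cuts.

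We use the following classical facts. Here $P$ is a polynomial of degree at most $n$, and $\Delta_tf(x)=f(x+t)-f(x)$. For (F1)–(F4) see (Cheney, 1966), (Meinardus, 1967) and (Bernstein, 1914). Fact (F5) is Whitney's inequality with the constant of (Sendov, 1987).

- **(F1)** $\|P'\|_J\le2n^2\|P\|_J/|J|$. In particular, $|P|\ge\|P\|_J/2$ on a subinterval of length $|J|/(4n^2)$.
- **(F2)** $\|P\|_I\le(4|I|/|J|)^n\|P\|_J$ for intervals $J\subseteq I$.
- **(F3)** If $f\in C^{n+1}(J)$, then $E_n(f;J)=2(|J|/4)^{n+1}|f^{(n+1)}(\xi)|/(n+1)!$ for some $\xi\in J$.
- **(F4)** If $f$ is $\Lambda$-Lipschitz, then $E_N(f;J)\le\Lambda|J|/N$. On $[-1,1]$ we have $E_N(f)\le(\pi/N)^n\|f^{(n)}\|$ for $f\in C^n$ and $N\ge2n$, and $E_N(|x|)=\Omega(1/N)$.
- **(F5)** For continuous $f$, $E_{n-1}(f;J)\le6\sup\{|\Delta_t^nf(x)|:x,x+nt\in J\}$.

A $p$-window is $2^{2p+1}$-Lipschitz and is a $q$-window for all $q\ge p$. Reflections and rescaled restrictions of $p$-windows are $p$-windows. So $G$ is nondecreasing and $L(p)\le G(p)\le2^{3p+1}$. For tame classes, $L(p)\le p^c$ when $p$ is large.

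From now on $p$ is large, and *poly* means $p^{O(1)}$. Constants may depend on the classes and on constants fixed earlier, but not on $p$ or on the window. We pass between $[0,1]$ and $[-1,1]$ by an affine map.

A circuit is *small* if it has constant depth, size poly and Lipschitz-bound $2^{\rm poly}$. A family of functions is *available* in $\Gamma$ if, for every constant $a$, small $\Gamma$-circuits approximate its members within $2^{-p^a}$.

By (F1), a polynomial of degree poly that is bounded by $2^{\rm poly}$ on $[0,1]$ has coefficients of size $2^{\rm poly}$. We call such polynomials *moderate*. Consider a one-input circuit of constant depth, size poly and weights $2^{\rm poly}$. If its gates are $x_+$, moderate polynomials, or poly-windows with arguments in $[0,1]$, then it is small. Products are formed from squares.

We first record how to replace gates one at a time. Some care is needed, because a gate may be undefined just outside the range of its arguments.

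**Lemma 2.1** *Let $C$ have size at most $s$ and Lipschitz-bound $2^s$, where $s\ge2$. For each gate $v$, let $f_v$ be the $s$-window given by the range of its arguments, and let $F_v$ be any function within $2^{-6s^2}$ of $f_v$ on $[0,1]$. Replacing every gate by $F_v$, preceded by a suitable affine map with coefficients $2^{O(s^2)}$, changes the output by at most $2^{-s}$.*

**Proof.** By continuity, each range is an interval $[\alpha,\beta]$. Put $\varepsilon=2^{-6s^2}$ and number the gates in topological order. We show that gate $i$ has error at most $2^{4si}\varepsilon$.

By induction, its new argument $z$ has error at most $\delta=s2^s2^{4s(i-1)}\varepsilon$. We feed $y=(z-\alpha+\delta)/(\beta-\alpha+2\delta)\in[0,1]$ to $F_v$. The point $\alpha+(\beta-\alpha)y$ is within $2\delta$ of the true argument. So the error of the gate is at most $2^{s+1}\delta+\varepsilon\le2^{4si}\varepsilon$. The output error is at most $2^{2s+4s^2}\varepsilon\le2^{-s}$. ♠

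A window is itself a one-gate circuit. Taking $p=6s^2$ for the converse, we conclude:

$$\Gamma_1\text{ simulates }\Gamma_2\iff\text{small }\Gamma_1\text{-circuits approximate all }p\text{-windows of }\Gamma_2\text{ within }2^{-p}.\tag{1}$$

A $(w,\eta)$-*step* is a function $H:[-1,1]\to[0,1]$ with $H(x)\le\eta$ for $x\le-w$ and $H(x)\ge1-\eta$ for $x\ge w$. There is a polynomial $(w,\eta)$-step of degree $n=O(w^{-2}\log(1/\eta))$. To see this, take the probability that most of $n$ coins of bias $(1+x)/2$ show heads, and apply Hoeffding's inequality.

Steps join polynomial pieces, as in the spline simulation of DasGupta and Schnitger.

**Lemma 2.2** *Let $|f|\le2^p$ on $[0,1]$, and let $0=\xi_0<\dots<\xi_k=1$ have gaps of at least $2w$. Suppose that $P_i$ has degree at most $n$ and is within $\varepsilon\le1$ of $f$ on $[\xi_{i-1}-w,\xi_i+w]\cap[0,1]$. If $H$ is a $(w,\eta)$-step, then*
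$$P_1(x)+\sum_{i=1}^{k-1}\big(P_{i+1}(x)-P_i(x)\big)H(x-\xi_i)$$
*is within $\varepsilon+k\eta\,2^{p+2}(2/w)^n$ of $f$.*

**Proof.** At most one $i$ has $|x-\xi_i|<w$. Round the other values of $H$ to $0$ or $1$. By (F2) this costs at most the second error term. What remains is one value $P_i(x)$, or a convex combination of two, each within $\varepsilon$ of $f(x)$. ♠

For tame classes, the local degree is attained with polynomially many pieces.

**Lemma 2.3** *Let $\Gamma$ be tame with constant $c$, and let $q\ge p^{c+1}$. Then every $p$-window has a $(q^c,L(q),2^{-p})$-cut, and $L(p)\le L(q)$.*

**Proof.** Let $n=L(q)$. If $n\ge p^c$, tameness at $p$ gives the cut. Otherwise take a $(q^c,q^c,2^{-q})$-cut of the window $f$. Suppose that one of its intervals $J$, with polynomial $P$, has $E_n(f;J)>2^{-p}$. Then $E_n(P;J)\ge2^{-p-1}$.

By (F1), $|P^{(n+1)}|$ is at least half its maximum over $J$ on a subinterval of relative length $q^{-2c}/4$. Intersecting with a $(q^{\log q},n,2^{-q})$-cut, we find inside it an interval $J'$ with $E_n(P;J')\le2^{1-q}$ and $\theta=|J'|/|J|\ge q^{-2c-\log q}/4$. Applying (F3) to $J$ and $J'$ gives
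$$2^{1-q}\ge\theta^{n+1}2^{-p-2}.$$
Hence $q=O(p+n\log^2q)=O(q^{c/(c+1)}\log^2q)$, a contradiction.

If $q\le p^{(c+1)^2}$, then $q^c\le p^{\log p}$, and so $L(p)\le L(q)$. For larger $q$, iterate along $p,\ p^{c+1},\ p^{(c+1)^2},\dots$ ♠

The next lemma is the counting argument of DasGupta and Schnitger (their Proposition 3.1 and Lemma 3.1), stated for arbitrary gates.

**Lemma 2.4** *Let $F$ be computed by a small $\Gamma$-circuit with one input. For some constant $a$, $F$ has a $(1,G(p^a)^a,2^{-p-1})$-cut. If $\Gamma$ is tame, then $F$ also has a $({\rm poly},L(p^a)^a,2^{-p-1})$-cut.*

**Proof.** Let $d$ be the depth. Apply Lemma 2.1 with $s={\rm poly}\ge p+1$, and let $a\ge d$ be a large constant. Replacing all gates by polynomials of degree $G(p^a)$ proves the first claim.

For the second, use Lemma 2.3 to replace the gates by piecewise polynomials with $k={\rm poly}$ pieces of degree $n=L(p^a)$. Consider an open interval on which all earlier layers are polynomials. There the argument of a gate in the next layer has degree at most $n^d$. It is either constant or meets the breakpoints of that gate at most $kn^d$ times.

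So the output is a polynomial of degree at most $n^d$ on each of at most $(1+skn^d)^d={\rm poly}$ open intervals. The error bound extends to their endpoints because $F$ is continuous. ♠

## 3 Extracting powers, kinks and steps.

We now turn lower bounds on the two degrees into circuits. Obtaining powers from difference quotients is a standard device for smooth gates (Leshno *et al.*, 1993; Mhaskar, 1996). Here tameness takes the place of smoothness.

**Proposition 3.1** *Let $\Gamma$ be tame, and let $a,b$ be positive integers. Moderate polynomials of degree at most $L(p^a)^b$ are available in $\Gamma$.*

**Proof.** Renaming $p^a$ as $p$, we may take $a=1$. Let $n=L(p)$. Affine functions need no gates, so assume $n\ge2$. Let $2^{-r}$ be the desired error, where $r\ge p^c\ge n$ is a fixed power of $p$. Put $q=r^4$ and $h=2^{-r^2}$.

Some $p$-window has no $(p^{\log p},n-1,2^{-p})$-cut. It does have a $(q^c,q^c,2^{-q})$-cut, and $q^c\le p^{\log p}$. Rescaling one of the intervals of this cut, we obtain a $p$-window $f$ and a polynomial $P$ of degree at most $q^c$ with
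$$\|f-P\|\le2^{-q},\qquad E_{n-1}(f;[0,1])>2^{-p}.$$

Let $2\le j\le n$. By (F3) there is a point $y$ with $|P^{(j)}(y)|\ge2^{-p}$. After a reflection, $y\le1/2$. For $x\in[0,1]$ we have $\Delta_{hx}^jP(y)=(hx)^jP^{(j)}(\xi)$ for some $\xi\in[y,y+jh]$. Therefore (F1) gives
$$\left|\frac{\Delta_{hx}^jf(y)}{h^jP^{(j)}(y)}-x^j\right|\le2^p\Big(jh\,(2q^{2c})^{j+1}2^{p+1}+2^{j-q}h^{-j}\Big)\le2^{-r}.$$
The quotient is a small circuit with $j+1$ gates. Thus moderate polynomials of degree at most $n$ are available.

For $j\le n^b$, write $j=\sum_{i=0}^bj_in^i$ in base $n$. Then $x^j=\prod_i(x^{n^i})^{j_i}$ is computed by a small circuit whose gates have degree at most $n$. Apply Lemma 2.1. ♠

If the local degree is low and the global degree exceeds it, then some gate must have a kink. Kinks may cluster at many scales, so we locate a usable one by bisection.

**Proposition 3.2** *Let $\Gamma$ be tame, and suppose that $L(p^4)<\min(p,G(p))$. Then a small $\Gamma$-circuit approximates $x_+$ on $[-1,1]$ within $2^{-p}$.*

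**Proof.** Put $q=p^4$, $n=L(q)$ and $\delta=2^{-p^3}$. Choose a $p$-window $f$ for which $e(J)=E_n(f;J)$ satisfies $e([0,1])>2^{-p}$. The quantity $e(J)$ depends continuously on the endpoints of $J$, and it vanishes when they coincide.

We claim that some interval $J$ with $e(J)\ge2^{-q}$ splits into a left part $J_-$ and a right part $J_+$ with
$$e(J_-),\ e(J_+)\le\delta\,e(J).\tag{2}$$
Suppose not. Any $J$ with $e(J)\ge2^{-q}$ can be split so that $e(J_-)=\delta e(J)$, and then $e(J_+)>\delta e(J)$. Starting from $[0,1]$, repeat this for $m=\lfloor\log^2q\rfloor+1$ rounds. We obtain $2^m>q^{\log q}$ intervals with disjoint interiors, each with $e>2^{-p}\delta^m>2^{-q}$. One of them lies inside a single interval of a $(q^{\log q},n,2^{-q})$-cut, which is impossible. This proves the claim.

Fix a split as in (2), at the point $t$. Both parts have positive length, and after a reflection $\lambda=|J_+|\le|J_-|$. Let $P_\pm$ be the best approximations of degree $n$ on $J_\pm$, and let $M=\|P_+-P_-\|_{J_+}$. Since $e(J)\le\|f-P_-\|_J\le M+\delta e(J)$, we have $M\ge e(J)/2$. Define
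$$\psi(x)=(f-P_-)(t+\lambda x)/M,\qquad R(x)=(P_+-P_-)(t+\lambda x)/M=\sum_{j=0}^na_jx^j .$$
Then $|\psi|\le2\delta$ on $[-1,0]$ and $|\psi-R|\le2\delta$ on $[0,1]$. Since $|R(0)|\le4\delta$ and $\|R\|_{[0,1]}=1$, some $j\ge1$ has $|a_j|\ge1/(2n)$. The polynomial $P_-(t+\lambda x)$ is bounded by $2^{p+1}$ on $[-1,0]$. Hence $\psi$ is available on $[-1,1]$, by (F2) and Proposition 3.1.

Lagrange interpolation gives numbers $c_0,\dots,c_n$ with $|c_i|\le(2n)^n$ such that $\sum_ic_iQ(i/n)$ is the coefficient of $z^j$ in $Q(z)$ whenever $\deg Q\le n$. Taking $Q(z)=R(zx)$, we get
$$\Big|a_j^{-1}\sum_ic_i\,\psi(ix/n)-x_+^j\Big|\le2\delta(2n)^{n+2}\qquad(|x|\le1).$$

The derivative of order $j-1$ of $x_+^j$ is $j!\,x_+$. Apply $\Delta_h^{j-1}/(j!\,h^{j-1})$ at the point $x/2$, with $h=2^{-2p}$. Because $n<p$, the result differs from $x_+/2$ by at most
$$nh+(2/h)^n\,2\delta(2n)^{n+2}=o(2^{-p}).$$
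Doubling finishes the construction. ♠

The third construction converts global degree into sharpness of a step, with only a polynomial loss. It borrows three familiar ideas: summing over geometric scales (Newman, 1964; DasGupta and Schnitger, 1992), Maurey's method of sampling an integral (see Barron, 1993), and sharpening by composition (compare Boullé *et al.*, 2020).

**Proposition 3.3** *Let $\Gamma$ be arbitrary, let $a,b$ be positive integers, and put $G=G(p)$ and $\eta=2^{-p^a}$. Some $((pG)^{-b},\eta)$-step is computed by a small circuit whose gates are $p$-windows of $\Gamma$ and moderate polynomials.*

**Proof.** If $G\le p^{12}$, a polynomial step suffices. So let $G>p^{12}$ and $k=\lfloor G^{1/4}\rfloor\le2^p$. Choose a $p$-window $f$ with $E_{G-1}(f;[0,1])>2^{-p}$.

*Stage 1: a bounded function that changes quickly.* There is a positive $t\le2/(pk)$ with $\|\Delta_t^pf\|>2^{-p-4}$. Otherwise (F5) gives $E_{p-1}(f;J)\le2^{-p-1}$ whenever $|J|\le2/k$. We could then apply Lemma 2.2 with $\xi_i=i/k$ and a polynomial $(1/(2k),2^{-O(p^2)})$-step. The result would be a polynomial within $2^{-p}$ of $f$, of degree $O(k^2p^2)=O(G^{2/3})$, contrary to the choice of $f$.

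Let $M_j=\|\Delta_t^jf\|$ on $[0,1-jt]$. We have $M_0\le2^p$, $M_p>2^{-p-4}$ and $M_{j+1}\le2M_j$. Hence $M_j>2^{-2p-4}$ for all $j\le p$, and $M_{j+1}\ge M_j/8$ for some $j<p$. For this $j$, the function $\rho=\Delta_t^jf/M_j$ is bounded by $1$ and $2^{6p}$-Lipschitz, and for some $x_0$
$$|\rho(x_0+t)-\rho(x_0)|\ge1/8 .$$
After a reflection, $\rho$ is defined on $[x_0,x_0+t+1/3]$.

*Stage 2: a ramp.* Fix a probability density $\chi\in C^2(\mathbb R)$ supported in $[0,1]$. For $y\in[x_0,x_0+t]$ and $0\le u\le1/3$, let
$$\psi_y(u)=\int\rho(y+uz)\chi(z)\,dz .$$
For $u>0$ this equals $\int\rho(x)\chi((x-y)/u)\,dx/u$. Hence there is an absolute constant $K$ with $|\partial_y\psi|,|\partial_u\psi|\le K/u$ and $|\partial_u^2\psi|\le K/u^2$.

The functions $\psi_{x_0}$ and $\psi_{x_0+t}$ differ by at least $1/8$ at $u=0$, and by at most $1/16$ at $u_1=16Kt$. So one of them, say $\psi=\psi_y$, satisfies $|\psi(u_1)-\psi(0)|\ge1/32$. Also $|\psi(2^{-7p}u_1)-\psi(0)|\le2^{-p}$. The mean value theorem in the variable $\ln u$ gives a point $u_0\le u_1$ with
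$$\mu=u_0|\psi'(u_0)|\ge1/(320p).$$

Put $\tau=\mu u_0/(2K)$ and $\kappa=\mu^2/(8K)$. Then $\tau\le u_1/2\le1/(4k)$ and $\kappa=\Omega(p^{-2})$. On $[u_0,u_0+\tau]$ we have $|\psi'-\psi'(u_0)|\le|\psi'(u_0)|/2$. Thus $\varphi_0(v)=(\psi(u_0+v)-\psi(u_0))/2$ satisfies $\kappa v/\tau\le|\varphi_0(v)|\le3\kappa v/\tau$ on $[0,\tau]$. In particular $\kappa\le1$.

Let $\varphi(v)$ be the average of $\frac12\big(\rho(y+(u_0+v)z)-\rho(y+u_0z)\big)$ over $p^{10}$ independent samples $z$ with density $\chi$. For fixed $v$, Hoeffding's inequality bounds the probability of $|\varphi(v)-\varphi_0(v)|>p^{-4}/2$ by $2e^{-p^2/8}$. Take a union bound over a grid of mesh $2^{-7p}$, and use the Lipschitz constant of $\rho$ between grid points. This shows that some choice of samples has $|\varphi-\varphi_0|\le p^{-4}$ on $[0,1/4]$.

So a small circuit of windows computes a function $\varphi:[0,1/4]\to[-1,1]$ with
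$$\kappa v/\tau-p^{-4}\le|\varphi(v)|\le3v/\tau+p^{-4}\qquad(0\le v\le\tau).\tag{3}$$

*Stage 3: a step.* Let $n=\lfloor\log_4k\rfloor$ and $m=\lceil25(n+1)^2/\kappa^2\rceil=O(p^6)$. Note that $4^n\tau\le1/4$. For $0\le j\le n$ and $|x|\le1$, define
$$\beta_j(x)=\Big(1-\frac1{n+1}\sum_{i=0}^j\varphi(4^i\tau x^2)^2\Big)^m,\qquad S(x)=\frac{x}{n+2}\Big(1+\sum_{j=0}^n2^j\beta_j(x)\Big).$$
Each $\beta_j$ lies in $[0,1]$, and (3) gives two further bounds.

- If $|x|\ge2^{-j}$, then $4^ix^2\in[1/4,1]$ for some $i\le j$. The corresponding value of $|\varphi|$ is at least $\kappa/5$, so $\beta_j(x)\le2^{-n}$.
- If $|x|\le2^{-j}/m$, then $\beta_j(x)\ge1-m(3m^{-2}+p^{-4})^2\ge1/2$.

By the first bound $2^j|x|\beta_j(x)\le1$ for all $x$, so $|S|\le1$. Clearly $S(x)$ has the sign of $x$. Moreover $|S(x)|\ge1/(4m(n+2))$ whenever $|x|\ge2^{-n}$. For $|x|\ge1/m$ this comes from the summand $1$. Otherwise it comes from the largest $j$ with $|x|\le2^{-j}/m$.

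Composing $S$ with a polynomial step of degree poly therefore gives a $(2^{-n},\eta)$-step $H_0$. Put $w=G^{-1/10}/20$. Since $2^{-n}\le3G^{-1/8}$, the function $H_0$ is a $(w/2,\eta)$-step.

*Stage 4: sharpening.* Let
$$T(x)=\frac x2\left(1+\frac1{5w}\,H_0\Big(\frac{3w+x}2\Big)H_0\Big(\frac{3w-x}2\Big)\right).$$
For $|x|\ge5w$, the product of the two steps is at most $\eta\le5w$. It follows that $T$ maps $[-1,1]$ into itself. It preserves signs, and it satisfies $|T(x)|\ge|x|/(20w)$ for $|x|\le w$ and $|T(x)|\ge w/2$ for $|x|\ge w$.

Hence, if $H$ is a $(w',\eta)$-step with $w'\le w/2$, then $H\circ T$ is a $(G^{-1/10}w',\eta)$-step. Starting from $H_0$, we reach width at most $G^{-2b}\le(pG)^{-b}$ after $20b$ compositions. ♠

## 4 Comparison of gate functions.

We first show that only the global degree matters once polynomials are at hand.

**Lemma 4.1** *Let $\Gamma_2$ be tame, and let $G_2\preceq G_1$. Every $p$-window $f$ of $\Gamma_2$ is approximated within $2^{-p-1}$ by a small circuit whose gates are members of $\Gamma_1$ and moderate polynomials.*

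**Proof.** Let $\varepsilon=2^{-2p}$. The window has a $(k,n,\varepsilon)$-cut with $k,n={\rm poly}$. For suitable constants $a,b$, it is also within $\varepsilon$ of a polynomial $F$ of degree $N\le G_1(p^a)^b$. Put $M=\max(N,n)$, $u=1/(8M^2)$ and $w=u^2$.

Divide $[0,1]$ into closed cells of length $u$, and mark those containing a breakpoint of the cut. The marked cells and the maximal runs of unmarked cells form $O(k)$ intervals, each of length at least $u$. For such an interval $J$, let $J'$ be its $w$-neighborhood in $[0,1]$.

If $J$ is a run, the cut supplies a polynomial $P$ of degree at most $n$ with $\|F-P\|_J\le2\varepsilon$. By (F1),
$$\|F-P\|_{J'}\le2\varepsilon+w\,\frac{2M^2}u\,\|F-P\|_{J'}=2\varepsilon+\tfrac14\|F-P\|_{J'}.$$
Hence $\|f-P\|_{J'}\le4\varepsilon$.

If $J$ is a marked cell, then $|J'|\le3u$. Now (F1) and (F3) give $E_{2p}(F;J')\le2^{p+2}(3/16)^{2p+1}\le\varepsilon$.

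So on every $J'$ some polynomial of degree poly is within $4\varepsilon$ of $f$. These polynomials are moderate by (F2). Since $1/w\le(p^aG_1(p^a))^{O(1)}$, Proposition 3.3, applied at $p^a$, provides a $(w,\eta)$-step for any $\eta=2^{-\rm poly}$. Lemma 2.2 then gives the required circuit, with error at most $5\varepsilon$. ♠

**Proof of Theorem 1.1 (b) and (c).** Suppose that $\Gamma_1$ simulates $\Gamma_2$. Then small $\Gamma_1$-circuits approximate the $p$-windows of $\Gamma_2$ within $2^{-p-1}$. Lemma 2.4 gives $G_2\preceq G_1$. If $\Gamma_1$ is tame, the lemma also shows that $\Gamma_2$ is tame and that $L_2\preceq L_1$. This proves necessity in both parts.

Under the hypothesis of (c), all moderate polynomials are available in $\Gamma_1$. Sufficiency in (c) thus follows from Lemma 4.1, Lemma 2.1 and (1).

For sufficiency in (b), let $f$ be a $p$-window of $\Gamma_2$ and let $\varepsilon=2^{-2p}$. As above, $f$ is within $\varepsilon$ of a polynomial $F$ of degree at most $G_1(p^a)^b$. By Lemma 2.3, $f$ also has a $(k,n,\varepsilon)$-cut with $k={\rm poly}$ and $n=L_2(p^{c+2})$, where $c$ is the tameness constant of $\Gamma_2$. Since $L_2\preceq L_1$, Proposition 3.1 makes moderate polynomials of degree $n$ available in $\Gamma_1$.

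Let $[\xi_{i-1},\xi_i]$ and $P_i$ be the intervals and polynomials of this cut. With $z_i(x)=\xi_{i-1}+(x-\xi_{i-1})_+-(x-\xi_i)_+$ we have
$$f(x)=f(0)+\sum_i\big(f(z_i(x))-f(\xi_{i-1})\big).$$
Drop the terms with $\xi_i-\xi_{i-1}<2^{-4p-1}$, and replace $f(z_i(x))$ by $P_i(z_i(x))$ in the others. Each term changes by at most $\varepsilon$. The result is a small circuit $C$, within $k\varepsilon$ of $f$, whose gates are $x_+$ and polynomials of degree at most $n$.

Choose $s={\rm poly}\ge2p$ so that $C$ has size at most $s$ and Lipschitz-bound $2^s$. Let $r\ge\max(p^a,6s^2)$ be a fixed power of $p$. At least one of the following cases applies.

**Case 1.** $L_1(r^4)\ge G_1(r)$. Then $\deg F\le L_1(r^4)^b$, and $F$ is available by Proposition 3.1.

**Case 2.** $L_1(r^4)<\min(r,G_1(r))$. Proposition 3.2 supplies $x_+$ within $2^{-r}\le2^{-6s^2}$. Apply Lemma 2.1 to $C$.

**Case 3.** $L_1(r^4)\ge r$. By Proposition 3.1, all moderate polynomials are available. Apply Lemma 2.1 to the circuit of Lemma 4.1.

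In each case a small $\Gamma_1$-circuit is within $2^{-p}$ of $f$, and (1) completes the proof. ♠

**Remark 4.1** Two simple tests give the lower bounds needed for examples.

**(a)** *If $\gamma:\mathbb R\to\mathbb R$ is Lipschitz and not affine, then $G\approx2^p$.* Fix a nonzero second difference of $\gamma$. For $R=2^{p/2}$, the interval $[-R,R]$ gives a $p$-window. An approximating polynomial of degree $N$ has size $O(R)$ there, so by (F1) its second derivative is $O(N^4/R)$. To reproduce the fixed difference it needs $N=\Omega(R^{1/4})$.

**(b)** *Let $n=\lfloor\sqrt p\rfloor$. If a $p$-window satisfies $|f^{(n+1)}|\ge2^{-O(n)}$ throughout $[0,1]$, then $L(p)\ge\sqrt p$.* Indeed, by (F3) every interval $J$ of length at least $p^{-\log p}$ has $E_n(f;J)\ge2^{-O(n\log^2p)}>2^{-p}$.

**Proof of Theorem 1.1 (a).** Outside $[-p,p]$, the sigmoid is within $2^{-p}$ of $0$ or $1$. It is bounded by $1$ in the strip $|{\rm Im}\,z|\le\pi/2$, so $|\sigma^{(n)}|\le n!$ on $\mathbb R$. By (F3), degree $p$ suffices on unit intervals. Thus $\sigma$ is tame.

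Remark 4.1 (a) gives $G_\sigma\approx2^p$. The expansion $\sigma(x)=\sum_{j\ge1}(-1)^{j-1}e^{jx}$ for $x<0$ shows that $\sigma^{(n+1)}(x)\ge e^x/2$ on $[-n-4,-n-3]$. So Remark 4.1 (b) gives $L_\sigma\approx p$. Every tame class has $G\preceq2^p$ and $L\preceq p$, and the claim follows from part (b) of the theorem. ♠

**Remark 4.2** The $p$-windows of $\cosh$ come from subintervals of $[-p,p]$, where Taylor polynomials of degree $O(p)$ suffice. Remark 4.1 (b) applies on $[1,2]$. So $\cosh$ is tame with $G\approx L\approx p$.

For a rough example, let $(r_j)$ enumerate the rationals and put $\gamma(x)=\sum_{j\ge1}2^{-j}(|x-r_j|-|r_j|)$. This function is Lipschitz and fails to be differentiable at every rational. Truncating the sum at $j=2p$ shows that it is tame with $L\approx1$. Hence it is equivalent to $x_+$.

## 5 Realizing the invariants.

**Proof of Theorem 1.2.** Let $\Gamma$ be tame, and let $p_0$ be a large constant. Put
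$$g(p)=\min(2^p,G(p)),\qquad\ell(p)=\min\Big(p,\max_{p_0\le p'\le p}L(p')\Big),$$
with $\ell(p)=1$ for $p<p_0$. Then $g\le G\le g^4$ and $\ell\le g$. For large $p$ we have $L(p)\le\ell(p)^c$, and Lemma 2.3 gives $\ell(p)\le L(p^{c+1})$. So $g\approx G$ and $\ell\approx L$.

If $L(p^4)\ge\min(p,G(p))$, then (I) or (III) holds. Otherwise Proposition 3.2 and Lemma 2.4 put $|x|$ within $O(2^{-p})$ of a polynomial of degree $G(p^a)^a$. By (F4) this degree is $\Omega(2^p)$, which gives (II) with a larger constant. Thus $(g,\ell)$ is admissible.

Conversely, let $(g,\ell)$ be admissible. We may assume that its constant $a$ is at least $4$. For each large $j$, put
$$q_0=2j,\qquad q_{i+1}=q_i^a,\qquad g_i=g(q_{i+1})^a,\qquad\ell_i=\ell(q_{i+1})^a .$$
At $q_i$ the three conditions read (I) $g(q_i)\le\ell_i$, (II) $2^{q_i}\le g_i$ and (III) $q_i\le\ell_i$. We construct a $2$-Lipschitz function $f_j:[-1,1]\to[-2,2]$ such that, for all $i\ge0$,
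$$f_j\text{ has a }(1,\ g_i^{5a},\ 2^{1-q_i})\text{-cut and a }(q_i^2,\ \ell_i^{5a},\ 2^{1-q_i})\text{-cut}.\tag{4}$$

*Smoothing.* If (I) holds at $q_0$, take $f_j=0$. Otherwise we smooth $|x|$ by the classical method of repeated averaging over intervals.

Let $w_i=1/(q_i^3g_i)$. If (III) holds at $q_i$, let $X_i$ be a sum of $2q_i$ random variables, each uniform on $[-w_i,w_i]$. If not, let $X_i=0$. All these variables are independent. Define
$$F(x)=\mathbb E\Big|x+\sum_{m\ge0}X_m\Big|,\qquad F_i(x)=\mathbb E\Big|x+\sum_{m\le i}X_m\Big|.$$
Both are $1$-Lipschitz. Since $|X_m|\le2/(q_m^2g_m)$, we have
$$\sum_{m>i}|X_m|\le w_i,\qquad\sum_{m\ge0}|X_m|\le\frac1{j^2g(j)}.\tag{5}$$

The function $F_i$ is a spline with at most $\prod_{m\le i}(2q_m+1)\le q_i^{3/2}$ knots. Its degree is $1$ if $X_0=\dots=X_i=0$. Otherwise its degree is at most $3q_m$, where $m\le i$ is the last index at which (III) holds. In both cases the degree is at most $\ell_i^2$.

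Suppose that (II) holds at $q_i$. Then $\|F-F_i\|\le w_i\le2^{-q_i}$. By (F4), $F$ is also within $2^{-q_i}$ of a polynomial of degree $2^{q_i+1}\le g_i^2$.

Suppose that (III) holds at $q_i$. Each averaging turns one derivative into a difference quotient, so $\|F^{(q_i+1)}\|\le w_i^{-q_i}$. Divide $[-1,1]$ at the points $\xi\pm w_i$, where $\xi$ runs over the knots of $F_i$. On an interval at distance at least $w_i$ from all knots, $F$ is a polynomial of degree at most $\ell_i^2$, by (5). Every other interval has length at most $2w_i$, and there (F3) gives error at most $2^{-q_i}$ with degree $q_i\le\ell_i$.

Still assuming (III), apply (F4) to $F'$ with $N=13/w_i$, and integrate. This yields a polynomial $P_i$ of degree at most $g_i^5$ with
$$\|F-P_i\|\le2^{-q_i},\qquad\|F'-P_i'\|\le2^{-q_i}.$$
So under (II) or (III), $F$ has both cuts in (4), with half the permitted error.

*Truncation.* If (I) holds at no $q_i$, take $f_j=F$. Otherwise let $m\ge1$ be the first index at which it holds. Then
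$$g_{m-1}\le\ell_m^a\le q_{m-1}^{a^4}<2^{q_{m-1}},$$
so (III) must hold at $q_{m-1}$. Take $f_j=P_{m-1}$. Its degree is at most $\ell_m^{5a}$, which gives (4) for $i\ge m$. For $i<m$, the cuts of $F$ give (4).

*The class.* Let $\Gamma$ consist of the gate functions $2^j+f_j(x)$ and $2^j+x^{\ell(j)}$ on $[-1,1]$, for all large $j$. Because of the added constant, a $p$-window can only come from an index $j\le p$. Apply (4) with the first $q_i\ge2p$, which satisfies $q_i\le(2p)^a$. It follows that $\Gamma$ is tame, $G\preceq g$ and $L\preceq\ell$.

For the reverse bounds, both gates of index $j$ are $j^2$-windows on their whole domain. By (F3), on an interval of length $2^{-O(\log^2j)}$ the monomial $x^{\ell(j)}$ has distance at least $2^{-O(j\log^2j)}>2^{-j^2}$ from all polynomials of lower degree. Hence $L(j^2)\ge\ell(j)$.

If (I) holds at $2j$, this bound gives $g(j)\le\ell((2j)^a)^a\le G(j^{3a})^a$. Otherwise (5) shows that $f_j$ is within $1/(j^2g(j))+2^{-2j}=o(1/g(j))$ of $|x|$, and (F4) gives $G(j^2)\ge g(j)$. Thus $G\approx g$ and $L\approx\ell$. The statement about the order now follows from Theorem 1.1. ♠

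**Proof of Corollary 1.1.**

**(a)** Let $(g,\ell)$ be admissible with $\ell$ bounded. Then $\ell\approx1$ or $\ell\approx2$, and (III) fails for large $p$. If $g$ is bounded, then (II) fails as well, and (I) gives $g\approx\ell$. If $g$ is unbounded, then (I) fails, and (II) gives $g\approx2^p$.

The four named gates realize these four pairs. Their local degrees are $1,2,1,2$ by (F3), and only the first two have bounded global degree.

**(b)** Let $u_\alpha(p)=\min(2^p,\lceil2^{(\log p)^\alpha}\rceil)$. Then $u_\alpha\preceq u_\beta$ if and only if $\alpha\le\beta$. For $0<\alpha<1$, the pairs $(u_\alpha,u_\alpha)$ and $(2^p,u_\alpha)$ are admissible. For $\alpha>1$, the pair $(u_\alpha,p)$ is admissible. Apply Theorem 1.2. ♠

## 6 Conclusions and open problems.

Below the standard sigmoid, counting degrees and counting pieces are complete methods of separation. Whenever neither of them rules out a simulation, the simulation exists. The resulting order is the explicit order of admissible pairs, and the sigmoid represents its greatest element.

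We have not optimized the polynomial overheads, and for particular gates the constructions cited in section 1 are much smaller. We leave two questions open.

- What governs simulation between gates that are not tame, such as the sine? Theorem 1.1 (c) covers only tame targets.
- Which further invariants are needed if the size may grow only linearly, or if the depth may not grow at all?
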